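# SIGNS SAVE AN EXPONENTIAL: HOW MANY FILTERS TRACK A SLOW DRIFT OF UNKNOWN COVARIANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A forecaster that does not know how its coefficients drift can run a fixed bank of recursive least-squares filters and hedge over them. We determine how large the bank must be. The coefficients follow a $d$-dimensional Gaussian random walk whose covariance is unknown apart from its overall size. The design is bounded and has a stable Gram matrix, and we work in the limit of slow drift and slow filters. The goal is to come within a factor $\rho$ of the excess loss of the Kalman filter that knows the covariance. For $C\le\rho\le c\sqrt d$, the best fixed convex weights need $\exp(\Theta(d^2/\rho^2))$ filters, and the best fixed signed weights need $\Theta((d^2/\rho^2)\log(d/\rho^2))$. In the long run the MLpol aggregator does exactly as well as the best convex weights. A bank that takes its memory lengths from the Gram spectrum cannot beat $\rho=\sqrt d$ at any size, and a single tuned forgetting factor already attains this value.

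## 1 INTRODUCTION

An online layer that recombines frozen forecasters must choose a memory for every direction of its coefficient vector. A short memory admits noise and a long one lags. The right choice depends on how the coefficients drift, which is rarely known before deployment.

MELO (Anonymous, 2026) reads the choice off the Gram matrix of the forecasters. Isotropic covariance inflation gives an eigendirection with eigenvalue $\lambda$ a memory proportional to $\lambda^{-1/2}$. MLpol then hedges over a grid of inflation levels and forgetting factors, and in the reported experiments it matches the best grid point of each regime.

That comparison stays inside one family of filters. The natural way to improve the layer is to enlarge the family with other inflation matrices. How far can such a bank be from the best possible tracker, and how many filters close the gap?

For slow random-walk drift, the answer depends on the signs of the weights. Call the *price* of a bank its worst-case excess loss under the best fixed weights, relative to the Kalman filter that knows the drift covariance. The overall size of the drift is given to the designer. Up to a logarithm, $K$ filters with signed weights then achieve the same price as $e^{\Theta(K)}$ filters with convex weights.

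**Findings.** In the model of Section 3:

- Every bank built from the Gram spectrum has price at least $\sqrt d$, the price of one filter with plain forgetting (Theorem 2).
- With convex weights, the best price of $K$ filters is of order $\min\{\sqrt d,\,1+d/\sqrt{\log K}\}$. It remains $(1-o(1))\sqrt d$ for $K=e^{o(d)}$ (Theorem 3). The moving weights of MLpol do not escape this bound (Theorem 1).
- With signed weights, it is of order $\min\{\sqrt d,\,1+d\sqrt{\log(2+K/d)/K}\}$, and rank-one inflations attain it (Theorem 4). On periodic designs the lower bound extends to general linear filters (Proposition 5).

## 2 RELATED WORK

**Tracking by a single filter.** The slow-drift analysis of adaptive filters is classical (Benveniste et al., 1990; Ljung & Gunnarsson, 1990; Guo & Ljung, 1995). It gives formula (5) below and shows that tuned RLS and LMS can each fall well short of the Kalman filter (Eweda, 1994). The single-filter prices in Theorem 2 follow directly from that formula. Our subject is what a bank adds.

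**Combining filters.** Banks of Kalman filters go back to Magill (1965). Adjakossa et al. (2020) and Wang et al. (2026) combine such filters by online aggregation. The closest work computes the steady-state error of convex and affine combinations of given filters (Arenas-García et al., 2006; Bershad et al., 2008; Kozat et al., 2010). The survey of Arenas-García et al. (2016) reports a gain of about 3 dB from signed weights on two LMS filters. It also reports gains from mixing LMS with RLS for certain drift covariances that commute with the Gram matrix. We optimize over the bank and allow every covariance. We know of no earlier lower bound on bank size, or exponential separation between convex and signed weights, for this problem.

**Dynamic regret.** Path-length bounds (Jacobsen & Cutkosky, 2024; Li et al., 2026) hold for arbitrary sequences but summarize the drift by one number. They do not compare the learner with a filter adapted to the orientation of the drift.

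**Tools.** The convex construction uses Sudakov's inequality. The signed construction uses the null space property of rank-one measurements from low-rank matrix recovery (Kabanava et al., 2016). We prove the real version that we need.

## 3 THE BANK AND ITS PRICE

Throughout, $d\ge2$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm. The nuclear norm is $\|\cdot\|_*$. Unless stated otherwise, $c,C>0$ and the constants in $\asymp$ are absolute.

**The stream.** The design $z_t\in\mathbb R^d$ is deterministic and bounded. It has a Gram matrix $\Sigma\succ0$ in the sense that
$$\sup_s\Big\|\frac1n\sum_{t=s+1}^{s+n}z_tz_t^\top-\Sigma\Big\|\to0\qquad(n\to\infty).\tag{1}$$
Every periodic design that spans $\mathbb R^d$ qualifies. The targets are
$$y_t=z_t^\top\theta_t+\xi_t,\qquad\theta_{t+1}=\theta_t+\delta\eta_t,$$
with independent $\xi_t\sim N(0,1)$, $\eta_t\sim N(0,Q)$ and $\theta_1\sim N(0,P_0)$, where $P_0\succ0$.

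The excess loss of a predictor is $\mathcal E_T=T^{-1}\sum_{t\le T}\mathbb E(\hat y_t-z_t^\top\theta_t)^2$. The predictor has *limiting risk* $\mu$ if $\liminf_T\mathcal E_T/\delta$ and $\limsup_T\mathcal E_T/\delta$ both tend to $\mu$ as $\delta\to0$.

**Cells.** A *cell* is a pair $(g,E)$ with $g\ge0$ and $E\succeq0$, where $g>0$ or $E\succ0$. Starting from $w_1=0$ and $P_0$, it predicts $z_t^\top w_t$ and updates
$$\bar P_t=\big((1-\delta g)P_{t-1}^{-1}+z_tz_t^\top\big)^{-1},\quad w_{t+1}=w_t+\bar P_tz_t(y_t-z_t^\top w_t),\quad P_t=\bar P_t+\delta^2E.\tag{2}$$
For $E\propto I$ this is MELO's recursion without its numerical ridge. The scaling puts all memories at order $1/\delta$, where noise and lag balance.

The cell and the drift enter the analysis through
$$A=\tfrac g2I+\big(\tfrac{g^2}4I+\Sigma^{1/2}E\Sigma^{1/2}\big)^{1/2},\qquad B=\big(\Sigma^{1/2}Q\Sigma^{1/2}\big)^{1/2}.\tag{3}$$
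The eigenvalues of $\delta A$ are the inverse memory lengths. Every $A\succ0$ arises from some cell. The spectral prior is $A\propto\Sigma^{1/2}$, and plain forgetting is $A\propto I$.

**Banks.** A *bank* $\mathcal A$ is a finite list of cells $A_1,\dots,A_K$ that does not depend on $Q$ or $\delta$. For weights $p$ summing to one, put $F_p(\tau)=\sum_kp_ke^{-\tau A_k}$. This is the part of a coefficient jump that the combination has not yet absorbed after $\tau/\delta$ steps. Define
$$R(F;B)=\int_0^\infty\big(\|F'(\tau)\|^2+\|F(\tau)B\|^2\big)\,d\tau.\tag{4}$$
The two terms measure noise and lag. For one cell,
$$R(e^{-\tau A};B)=\tfrac12\operatorname{tr}A+\tfrac12\operatorname{tr}(A^{-1}B^2)=\operatorname{tr}B+\tfrac12\|A^{-1/2}(A-B)\|^2.\tag{5}$$

**MLpol.** We use MELO's version of the rule of Gaillard et al. (2014). Given candidates $\hat y_{t,1},\dots,\hat y_{t,N}$, it predicts $\hat y_t=\sum_jq_{t,j}\hat y_{t,j}$ and computes
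$$\ell_{t,j}=2(\hat y_t-y_t)(\hat y_t-\hat y_{t,j}),\quad v_{t,j}=\Big[\sum_{s\le t}\ell_{s,j}\Big]_+,\quad D_{t,j}=1+\sum_{s\le t}\ell_{s,j}^2+\max_{s\le t,\,i}\ell_{s,i}^2.$$
The next weights are $q_{t+1,j}\propto v_{t,j}/D_{t,j}$, or uniform if $v_t=0$. We leave the raw frozen forecasters out of the pool, since their errors are unbounded under a random walk.

**The price.** Let $\mathcal B=\{B\succeq0:\operatorname{tr}B=1\}$. By Theorem 1(c) below, this normalization makes $\delta$ the optimal excess loss to first order. The convex and signed prices of a bank are
$$\rho_+(\mathcal A)=\sup_{B\in\mathcal B}\ \min_{p\ge0,\ \sum p_k=1}R(F_p;B),\qquad\rho_\pm(\mathcal A)=\sup_{B\in\mathcal B}\ \min_{\sum p_k=1}R(F_p;B).$$
Write $\rho_+(K)$ and $\rho_\pm(K)$ for their infima over banks of at most $K$ cells.

The suprema are unchanged if we require $B\succ0$, because replacing $B$ by $(B+\epsilon I)/(1+d\epsilon)$ divides $R$ by at most $(1+d\epsilon)^2$. Giving the designer the size of the drift only strengthens the lower bounds.

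## 4 LIMITS FOR THE BANK

All proofs are in Appendix A. The first result connects the prices to the algorithms. Parts (a) and (c) are standard averaging results. Part (b) needs more than a regret bound, since moving weights could in principle beat every fixed mixture.

**Theorem 1 (Limiting risk).** *Fix a bank and $Q\succeq0$.*

*(a) The combination with fixed weights $p$ summing to one has limiting risk $R(F_p;B)$.*

*(b) Run MLpol on finitely many such combinations. Its limiting risk is the minimum of $R(F_p;B)$ over the convex hull of their weight vectors.*

*(c) If $Q\succ0$, the cell $(0,Q)$ minimizes $\mathcal E_T$ among all causal predictors and has limiting risk $\operatorname{tr}B$.*

**Theorem 2 (The price of the spectrum).**

*(a) The single cell $d^{-1/2}I$ has price $\sqrt d$. Every bank of commuting matrices has $\rho_\pm(\mathcal A)\ge\sqrt d$.*

*(b) Every bank of multiples of one matrix $A$ has $\rho_\pm(\mathcal A)\ge(\operatorname{tr}A/\lambda_{\min}(A))^{1/2}$. A single multiple attains this value.*

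With isotropic inflation every $A_k$ is a function of $\Sigma$, so (a) covers every grid of forgetting factors and inflation levels in this scaling.

By (b), hedging only the scale of the spectral prior costs $\big(\sum_i\sqrt{\lambda_i/\lambda_d}\big)^{1/2}$, where $\lambda_1\ge\dots\ge\lambda_d$ are the eigenvalues of $\Sigma$. Anonymous (2026) reports $d=6$, $\lambda_1/\lambda_2=183$ and $\lambda_1/\lambda_3=1645$ for electricity load. At that spectrum the price exceeds $6.8$, against $\sqrt6<2.5$ for plain forgetting. These are worst cases over $Q$. For $Q\propto I$ the spectral prior is optimal.

**Theorem 3 (Convex weights).** *For all $K\ge2$,*
$$\rho_+(K)\asymp\min\Big\{\sqrt d,\ 1+\frac d{\sqrt{\log K}}\Big\}.$$
*The upper bound is attained by selecting one cell. If $\log(Kd)\le d/32$, then*
$$\rho_+(K)\ge\sqrt d\,\Big(1-\sqrt{2\log(Kd)/d}\Big)^2.$$
*Both lower bounds hold for banks of any finite size whose inflation matrices are multiples of $K$ fixed matrices, with arbitrary forgetting factors.*

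**Theorem 4 (Signed weights).** *For all $K\ge1$,*
$$\rho_\pm(K)\asymp\min\Big\{\sqrt d,\ 1+d\sqrt{\frac{\log(2+K/d)}K}\Big\}.$$
*If $K\le d$, then $\rho_\pm(K)\ge\sqrt d\,(1-\sqrt{K/d})^2$. The upper bound is attained by cells whose inflation has rank at most one. It is also attained online, by MLpol on at most $2K$ fixed signed combinations of these cells.*

Solving for $K$ gives the two laws in the abstract. In particular, a sufficiently large constant price takes $e^{\Theta(d^2)}$ cells with convex weights and $\Theta(d^2\log d)$ with signed weights.

The signed lower bound does not depend on the form of recursion (2). Suppose the design has period $n$. A *linear filter* is a steady-state predictor $\hat y_t=\sum_{j\ge1}H_{t,j}y_{t-j}$ whose coefficients are $n$-periodic in $t$, decay exponentially in $j$, and satisfy $\sum_jH_{t,j}z_{t-j}=z_t$. Rolling least squares is an example.

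**Proposition 5 (Other linear filters).** *Fix any $\delta>0$ and any $K$ linear filters on a design of period $n$. Take the supremum over $B\in\mathcal B$ of the excess loss of their best signed combination, divided by $\delta$. This quantity satisfies the lower bounds of Theorem 4, with $n\delta$ subtracted.*

## 5 WHY SIGNS HELP

This section describes the proofs informally.

**A good combination must be selective.** Suppose the drift lies in a subspace of dimension $r\ll d$. To beat the factor $\sqrt{d/r}$, a combination must react faster on that subspace than it does on average. Lemma A.1 turns this into an inequality about one matrix, which depends linearly on the weights.

**A convex mixture is no more selective than its best member.** A cell is selective for a random $r$-dimensional subspace with probability $e^{-\Omega(rd)}$. A convex bank therefore needs $e^{\Omega(rd)}$ cells, and $r\approx d/\rho^2$ gives Theorem 3.

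**Signed weights solve linear equations.** Prescribing a symmetric matrix on an $r$-dimensional subspace imposes about $rd$ linear conditions. A span of $O(rd)$ rank-one matrices can meet them exactly while staying bounded on the complement, where there is little drift.

**Each time scale is paid for separately.** Drifts of rank $1,2,4,\dots,r$ call for different memories. The corresponding impulse responses are nearly orthogonal, so the bank must supply about $rd$ dimensions to each. This is the logarithm in Theorem 4.

## 6 CONCLUSION

Under slow random-walk drift, the Gram spectrum gives no worst-case gain over one forgetting factor. A convex hedge over further inflation matrices needs exponentially many of them to improve on this by a constant factor. The same aggregator, run on $O(d^2\log d)$ signed combinations of filters with rank-one inflation, comes within a constant factor of the optimal tracker.

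The results concern fixed banks and long horizons, and we have not bounded the time the hedge needs to settle. They do not cover aggregators that keep switching quickly, or filters that estimate the drift covariance (Mehra, 1970). As worst-case statements, they are consistent with MELO's empirical gains.

## A PROOFS

Sections A.1–A.5 prove Theorems 2–4 from definition (4). Sections A.6 and A.7 prove Theorem 1, and Section A.8 proves Proposition 5.

### A.1 Three elementary lemmas

Call $F:[0,\infty)\to\mathbb R^{d\times d}$ a *response* if it is locally absolutely continuous, $F(0)=I$, and $F,F'\in L^2$. Expanding $\int\|F'+FB\|^2\ge0$ and using $2\int\langle F',FB\rangle=-\operatorname{tr}B$ gives $R(F;B)\ge\operatorname{tr}B$. Hence every price is at least $1$.

Write $Y^\circ=Y-(\operatorname{tr}Y/d)I$. All projectors are orthogonal.

**Lemma A.1 (Selectivity).** *Let $F$ be a response, $a>0$, and $\Pi$ a projector of rank $r$. Put*
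$$M=-\int_0^\infty e^{-a\tau}F'(\tau)\,d\tau,\quad m=\frac{\langle M,\Pi\rangle}r,\quad\bar m=\frac{\operatorname{tr}M}d,\quad\Delta=m-\bar m=\frac{\langle M^\circ,\Pi\rangle}r.$$
*Then*
$$R(F;\Pi/r)\ge2ad\,\bar m^2+\frac2{ar}(1-m)^2.\tag{6}$$
*For $a=(rd)^{-1/2}$ this implies*
$$R(F;\Pi/r)\ge\sqrt{d/r}\,(1-\Delta)^2.\tag{7}$$
*For $F=F_p$ we have $M=\sum_kp_kA_k(A_k+aI)^{-1}$.*

*Proof.* Integration by parts gives $I-M=a\int e^{-a\tau}F$. By Cauchy–Schwarz,
$$\int\|F'\|^2\ge2a\|M\|^2,\qquad\int\|F\Pi\|^2\ge\frac2a\|(I-M)\Pi\|^2.$$
Also $\|M\|^2\ge d\bar m^2$ and $\|(I-M)\Pi\|^2\ge r(1-m)^2$, which proves (6). Inequality (7) follows from $2(x^2+y^2)\ge(x+y)^2$. The last formula is a direct integration. □

**Lemma A.2 (Random subspaces).** *Let $\Pi$ be a uniformly random projector of rank $r$.*

*(i) For every matrix $Y$, $\mathbb E\langle Y^\circ,\Pi\rangle^2\le2r\|Y\|^2/d^2$.*

*(ii) If $S_1,\dots,S_N$ are projectors and $0<\log N\le rd/32$, then $\mathbb E\max_i\langle S_i^\circ,\Pi\rangle\le\sqrt{2r\log N/d}$.*

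*Proof.* Let $\Pi$ project onto the range of a standard Gaussian $d\times r$ matrix $G$. Rotation invariance gives $\mathbb E[GG^\top\mid\Pi]=d\,\Pi$. By Jensen's inequality we may replace $\Pi$ by $GG^\top/d$ in both claims. Then (i) follows from the variance of a Gaussian quadratic form.

For (ii), the eigenvalues $s_j$ of $S_i^\circ$ satisfy $\sum s_j=0$, $|s_j|\le1$ and $\sum s_j^2\le d/4$. For $0<\lambda\le1/4$,
$$\log\mathbb Ee^{\lambda\langle S_i^\circ,GG^\top\rangle}=r\sum_j\big(-\tfrac12\log(1-2\lambda s_j)-\lambda s_j\big)\le2r\lambda^2\sum_js_j^2\le\frac{\lambda^2rd}2.$$
Thus $\mathbb E\max_i\langle S_i^\circ,GG^\top\rangle\le\lambda^{-1}\log N+\lambda rd/2$. Take $\lambda=\sqrt{2\log N/(rd)}$ and divide by $d$. □

**Lemma A.3 (Dyadic memories).** *Let $\phi_a(\tau)=\sqrt{2a}\,e^{-a\tau}$, and let $(a_j)$ be a finite geometric sequence of ratio $2$ or $1/2$. For matrices $Y_j$ and matrix-valued $f\in L^2$,*
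$$\int\Big\|\sum_j\phi_{a_j}Y_j\Big\|^2\le11\sum_j\|Y_j\|^2,\qquad\sum_j\Big\|\int\phi_{a_j}f\Big\|^2\le11\int\|f\|^2.$$

*Proof.* The Gram matrix of the $\phi_{a_j}$ has unit diagonal and entries $2\sqrt{a_ia_j}/(a_i+a_j)\le2\cdot2^{-|i-j|/2}$. Its row sums, and hence its operator norm, are at most $1+4/(\sqrt2-1)<11$. This proves the first inequality, and the second is its adjoint. □

### A.2 Commuting banks: proof of Theorem 2

Every $B\in\mathcal B$ has $\|B\|\le1$. By (5), the cell $sA$ therefore has risk at most $\frac s2\operatorname{tr}A+1/(2s\lambda_{\min}(A))$. Optimizing $s$ gives both upper bounds.

For the lower bound in (a), let $e_1,\dots,e_d$ be a common orthonormal eigenbasis. Take $\Pi=vv^\top$ with $v=d^{-1/2}\sum_ie_i$. For every $p$ the matrix $M$ is diagonal in this basis, so $\Delta=0$. Now apply (7).

For (b), write $A_k=s_kA$ and $f(\tau)=\sum_kp_ke^{-s_k\tau}$. Let $B$ project onto a bottom eigenvector of $A$. Then
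$$R(F_p;B)=\operatorname{tr}A\int f'^2+\frac1{\lambda_{\min}(A)}\int f^2\ge2\sqrt{\frac{\operatorname{tr}A}{\lambda_{\min}(A)}}\,\Big|\int ff'\Big|,$$
and $\int ff'=-1/2$. □

### A.3 Convex weights: proof of Theorem 3

**Lower bound.** Suppose each inflation matrix is a multiple of one of $E_1,\dots,E_K\succeq0$. For each $k$, order an eigenbasis of $\Sigma^{1/2}E_k\Sigma^{1/2}$ by decreasing eigenvalue. Take the projectors onto its first $1,\dots,d$ vectors. This gives $N=Kd$ projectors $S_i$, including $I$, for which $I^\circ=0$.

By (3), the matrix $A(A+aI)^{-1}$ of any cell is a nondecreasing $[0,1]$-valued function of some $\Sigma^{1/2}E_k\Sigma^{1/2}$. It is therefore a convex combination of $0$ and the $S_i$. So for all convex weights $p$,
$$\Delta\le\max_i\langle S_i^\circ,\Pi\rangle/r.$$

Let $r=\lceil32\log N/d\rceil$ and suppose $r\le d$. By Lemma A.2(ii), there is one $\Pi$ for which $\Delta\le\sqrt{2\log N/(rd)}\le1/4$ for all convex $p$. By (7),
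$$\rho_+(\mathcal A)\ge\sqrt{d/r}\,\Big(1-\sqrt{2\log N/(rd)}\Big)^2.$$
The case $r=1$ is the sharp bound in the theorem. In general $r\le C(1+\log K/d)$, so $\rho_+(\mathcal A)\ge c\min\{\sqrt d,\,d/\sqrt{\log K}\}$. If instead $r>d$, then $d/\sqrt{\log K}\le C$. Together with $\rho_+(\mathcal A)\ge1$, this proves the lower bound in both cases.

**Upper bound.** Let $G$ be a standard Gaussian $d\times d$ matrix. Sudakov's inequality (Ledoux & Talagrand, 1991) says that an $\epsilon$-separated subset of $\mathcal B$ with $N$ points satisfies
$$\epsilon\sqrt{\log N}\le C\,\mathbb E\sup_{B\in\mathcal B}\langle G,B\rangle\le C\,\mathbb E\|G\|_{\rm op}\le2C\sqrt d.$$
So $\mathcal B$ has an $\epsilon$-net $\{B_k\}\subset\mathcal B$ of at most $K$ points, with $\epsilon=2C\sqrt{d/\log K}$.

Put $A_k=B_k+(\epsilon/\sqrt d)I$. If $\|B-B_k\|\le\epsilon$, then $\|A_k-B\|\le2\epsilon$, and (5) gives
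$$R(e^{-\tau A_k};B)\le1+\frac{\sqrt d}{2\epsilon}(2\epsilon)^2=1+\frac{4Cd}{\sqrt{\log K}}.$$
Theorem 2(a) supplies the bound $\sqrt d$. □

### A.4 Signed weights: the lower bound

The argument applies to any $K$ responses $F_1,\dots,F_K$, with $F_p=\sum_kp_kF_k$. Let $\rho$ be their signed price. Choose an orthonormal basis $(f_i)$ of $\operatorname{span}\{F_k'\}\subset L^2$, and put
$$Y_i(a)=\int\phi_af_i,\qquad\kappa(a)=\sum_i\|Y_i(a)\|^2\le K.$$

Fix $a$ and $r$. By Lemma A.2(i), some projector $\Pi$ of rank $r$ has $\sum_i\langle Y_i(a)^\circ,\Pi\rangle^2\le2r\kappa(a)/d^2$. Choose $p$ with $R(F_p;\Pi/r)\le\rho$. Then $F_p'=\sum_ib_if_i$ with $\sum_ib_i^2\le\rho$, and $M=-(2a)^{-1/2}\sum_ib_iY_i(a)$. Cauchy–Schwarz gives
$$\Delta^2\le\frac{\rho\,\kappa(a)}{ard^2}.\tag{8}$$

**The sharp bound.** Let $K\le d$. We may assume $\rho\le\sqrt d$. With $r=1$ and $a=d^{-1/2}$, inequality (8) gives $\Delta^2\le K/d$. Then (7) gives $\rho\ge\sqrt d(1-\sqrt{K/d})^2$.

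**The general bound.** We may assume $x:=d/(64\rho^2)\ge1$, since otherwise $\rho>\sqrt d/8$. For each power of two $r\le x$, take $a=1/(8\rho r)$. Each term in (6) is at most $\rho$, so
$$(1-m)^2\le\frac1{16},\qquad\bar m^2\le\frac{4\rho^2r}d\le\frac1{16}.$$
Hence $\Delta\ge1/2$, and (8) forces $\kappa(a)\ge d^2/(32\rho^2)=2xd$.

There are $1+\lfloor\log_2x\rfloor$ such values of $a$. By Lemma A.3, the sum of $\kappa(a)$ over them is at most $11K$. Therefore
$$K/d\ge c\,x\log(2+x),\qquad\text{so}\qquad x\le\frac{C\,K/d}{\log(2+K/d)}.$$
This says $\rho\ge cd\sqrt{\log(2+K/d)/K}$. With $\rho\ge1$, the lower bound of Theorem 4 follows. □

### A.5 Signed weights: the construction

**Lemma A.4 (Completion by rank-one matrices).** *For $1\le r\le d$ there are $n\le Crd$ unit vectors $v_i$ such that $\mathcal N=\operatorname{span}\{v_iv_i^\top\}$ has the following property. For every projector $\Pi$ of rank at most $r$ and every symmetric $X$, some symmetric $U$ satisfies*
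$$X+U\in\mathcal N,\qquad U\Pi=0,\qquad\|U\|_{\rm op}\le\|X\|/\sqrt r.$$

*Proof.* We first prove a null space property in the sense of Kabanava et al. (2016). Let $\mathcal Z$ be the set of symmetric $Z$ with $\|Z\|=1$ and $\|Z\|_*\le3\sqrt r$. Let $g,g_1,\dots,g_n$ be independent standard Gaussian vectors.

For $Z\in\mathcal Z$, the variable $\chi=g^\top Zg$ has $\|\chi\|_{L^2}\ge\sqrt2$. Gaussian hypercontractivity gives $\|\chi\|_{L^4}\le3\|\chi\|_{L^2}$. Hölder's inequality then gives $\mathbb E|\chi|\ge\sqrt2/9$.

Symmetrization and contraction (Ledoux & Talagrand, 1991), with independent signs $\sigma_i$, give
$$\mathbb E\sup_{Z\in\mathcal Z}\Big|\frac1n\sum_i|g_i^\top Zg_i|-\mathbb E|g^\top Zg|\Big|\le\frac{12\sqrt r}n\,\mathbb E\Big\|\sum_i\sigma_ig_ig_i^\top\Big\|_{\rm op}\le C\sqrt r\Big(\sqrt{\frac dn}+\frac dn\Big).$$
The last step is Bernstein's inequality on a $1/4$-net of the sphere with at most $9^d$ points. When $n$ is a large constant multiple of $rd$, the right side is below $1/9$. So for some draw, with $v_i=g_i/\|g_i\|$, no element of $\mathcal Z$ is orthogonal to $\mathcal N$.

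Now let $Z\perp\mathcal N$ be symmetric, and put $Z_\perp=(I-\Pi)Z(I-\Pi)$. The matrix $Z-Z_\perp$ has rank at most $2r$ and Frobenius norm at most $\|Z\|$. Hence
$$3\sqrt r\,\|Z\|\le\|Z\|_*\le\sqrt{2r}\,\|Z\|+\|Z_\perp\|_*,$$
so $\|Z\|\le\|Z_\perp\|_*/\sqrt r$.

Let $\mathcal U$ be the set of symmetric $U$ with $U\Pi=0$ and $\|U\|_{\rm op}\le\|X\|/\sqrt r$. The set $\mathcal N-\mathcal U$ is closed and convex. If it missed $X$, a separating $Z$ would be orthogonal to $\mathcal N$ and satisfy
$$\langle X,Z\rangle>\|X\|\,\|Z_\perp\|_*/\sqrt r\ge\|X\|\,\|Z\|,$$
which is impossible. □

**The bank.** Let $r=2^J\le d$, and put
$$\varrho=\sqrt{d/r},\qquad a=(rd)^{-1/2},\qquad a_j=2^ja.$$
Thus $ad=1/(ar)=\varrho$. The bank contains the cell $aI$ and the cells
$$aI+(a_j-a)v_iv_i^\top,\qquad1\le i\le n,\quad1\le j\le J.$$
By (3), the latter have $g=a$ and $\Sigma^{1/2}E\Sigma^{1/2}=a_j(a_j-a)v_iv_i^\top$. The response of such a cell is $e^{-a\tau}I+(e^{-a_j\tau}-e^{-a\tau})v_iv_i^\top$. Signed weights therefore produce every response
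$$F(\tau)=e^{-a\tau}I+\sum_{j=1}^J(e^{-a_j\tau}-e^{-a\tau})Y_j,\qquad Y_j\in\mathcal N.\tag{9}$$

**The weights.** Fix $B\in\mathcal B$. Let $X_j$ be its spectral projector for the interval $(2^{j-1}/r,\,2^j/r]$, and let $r_j$ be the rank of $X_j$. Since $\operatorname{tr}B=1$, we have $\sum_j2^jr_j\le2r$. So $\Pi=\sum_jX_j$ has rank at most $r$. The remaining eigenvalues are at most $1/r$, which gives $\|(I-\Pi)B\|^2\le1/r$.

Apply Lemma A.4 to each $X_j$ with this $\Pi$. It gives matrices $U_j$ with $\|U_j\|_{\rm op}^2\le r_j/r$. Hence, using Cauchy–Schwarz for the second bound,
$$\sum_{j=1}^J2^j\|U_j\|_{\rm op}^2\le2,\qquad\sum_{j=1}^J\|U_j\|_{\rm op}\le\sqrt2.\tag{10}$$
Take $Y_j=X_j+U_j$ in (9). Then $F=e^{-\tau A}+V$, where
$$A=a(I-\Pi)+\sum_ja_jX_j,\qquad V(\tau)=\sum_j(e^{-a_j\tau}-e^{-a\tau})U_j.$$

**Bounding the main term.** We have $\operatorname{tr}A\le ad+2ar\le3\varrho$. The matrices $A$ and $B$ commute and $B\preceq\varrho A$, so $\operatorname{tr}(A^{-1}B^2)\le\varrho$. By (5), $R(e^{-\tau A};B)\le2\varrho$.

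**Bounding the remainder.** Since $V\Pi=0$ and $\|V(\tau)\|_{\rm op}\le\sqrt2e^{-a\tau}$,
$$\int\|VB\|^2\le\frac{\|(I-\Pi)B\|^2}a\le\varrho.$$
With $U_0=-\sum_{j\ge1}U_j$ we have $V'=-\sum_{j=0}^J\sqrt{a_j/2}\,\phi_{a_j}U_j$. Lemma A.3 and (10) give
$$\int\|V'\|^2\le\frac{11}2\,ad\sum_{j=0}^J2^j\|U_j\|_{\rm op}^2\le22\varrho.$$
Because $\sqrt{R(\cdot\,;B)}$ is a seminorm, $R(F;B)\le(\sqrt2+\sqrt{23})^2\varrho<40\varrho$.

**Counting cells.** We have shown that $1+Crd\log_2r$ cells achieve price at most $40\sqrt{d/r}$. Take the largest power of two $r\le d$ for which this count is at most $K$. Then either $r>d/2$ or $r\ge c(K/d)/\log(2+K/d)$. With Theorem 2(a), this proves the upper bound of Theorem 4.

**Running it online.** The $Y_j$ are bounded uniformly in $B$ and lie in a fixed span. So the weights can be chosen with $\ell_1$ norm at most some $W$ that depends only on the bank. Let $\hat y^{0}$ be the prediction of the cell $aI$ and $\hat y^k$ that of any other cell. Every combination used above lies in the convex hull of $\hat y^0$ and the candidates $\hat y^0\pm W(\hat y^k-\hat y^0)$, a device of Kivinen & Warmuth (1997). Theorem 1(b) now applies. □

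### A.6 From the recursion to the risk: Theorem 1(a) and (c)

Put $x_t=\Sigma^{-1/2}z_t$. Multiply $w_t,\theta_t,\eta_t$ by $\Sigma^{1/2}$, and multiply $P_t,\bar P_t,E,Q$ by $\Sigma^{1/2}$ on both sides. This preserves (2). In the new coordinates the Gram matrix is $I$, and
$$Q=B^2,\qquad A^2=gA+E,\qquad A\succeq gI.$$
Use blocks of $n=\lceil\delta^{-1/2}\rceil$ steps and put $h=n\delta$. In this section $o(\cdot)$ refers to $\delta\to0$, uniformly in the position of the block. Constants may depend on the bank, the design and $Q$.

**The covariance.** The matrix $X_t=P_t/\delta$ evolves by
$$\Psi_t(X)=\big((1-\delta g)X^{-1}+\delta x_tx_t^\top\big)^{-1}+\delta E.$$
This map is monotone. It satisfies $\Psi_t(sX)\preceq s\Psi_t(X)$ for $s\ge1$, with the reverse inequality for $0<s\le1$.

On bounded sets, $\Psi_t(X)=X+\delta(gX-Xx_tx_t^\top X+E)+O(\delta^2)$. By (1), one block therefore maps $X$ to $X+h(gX-X^2+E)+o(h)$. At $X=sA$,
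$$gX-X^2+E=-(s-1)\big((s+1)A^2-gA\big),\qquad(s+1)A^2-gA\succeq sA^2.$$

Fix $\epsilon\in(0,1)$. For small $\delta$ and some $c_\epsilon>0$, a block maps $sA$ below $(1-c_\epsilon h)sA$ at $s=1+\epsilon$, and above $(1+c_\epsilon h)sA$ at $s=1-\epsilon$. The scaling inequalities extend these bounds to all $s\ge1+\epsilon$ and all $0<s\le1-\epsilon$, respectively. By monotonicity, $(1-\epsilon)A\preceq X_t\preceq(1+\epsilon)A$ for all large $t$. Hence $\bar P_t=\delta(A+o(1))$ for $t\ge t_0(\delta)$.

**The errors.** The error $e_t=w_t-\theta_t$ obeys
$$e_{t+1}=(I-\bar P_tx_tx_t^\top)e_t+\bar P_tx_t\xi_t-\delta\eta_t.$$
For cells $k$ and $l$, put $S_t=\mathbb E[e_t^k(e_t^l)^\top]/\delta$. For $t\ge t_0(\delta)$,
$$S_{t+n}=(I-hA_k+o(h))\,S_t\,(I-hA_l+o(h))+h\big(A_kA_l+B^2+o(1)\big).$$
The matrix $S^{kl}=\int_0^\infty e^{-\tau A_k}(A_kA_l+B^2)e^{-\tau A_l}\,d\tau$ solves $A_kS+SA_l=A_kA_l+B^2$. Therefore
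$$\|S_{t+n}-S^{kl}\|\le(1-ch)\|S_t-S^{kl}\|+o(h),$$
and $S_t=S^{kl}+o(1)$ for all large $t$.

Let $u_{t,k}=x_t^\top e_t^k$ and $\Gamma_{kl}=\operatorname{tr}S^{kl}$. By (1), on every sufficiently late window $\mathcal I$ of length at least $n$,
$$\frac1{|\mathcal I|}\sum_{t\in\mathcal I}\mathbb E\,u_tu_t^\top=\delta(\Gamma+o(1)).\tag{11}$$
Since $p^\top\Gamma p=R(F_p;B)$, this proves (a). The contraction also shows that, for fixed small $\delta$, $(u_t)$ is a centered Gaussian process with bounded variances and exponentially decaying covariances.

For (c), the cell $(0,Q)$ is the Kalman filter of the model, so it predicts the conditional mean. It has $A=B$, and (5) gives its limiting risk. □

### A.7 MLpol matches the best fixed mixture: Theorem 1(b)

Now let $u_t\in\mathbb R^N$ collect the errors of the candidates. It is a fixed linear image of the previous error vector, so (11) holds with the corresponding $\Gamma$. Let $\mu$ be the minimum of $q^\top\Gamma q$ over the simplex. Let $\omega(\delta)\to0$ bound the entries of the $o(1)$ term in (11).

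Fix a small $\delta$. From here on, asymptotic notation refers to $T\to\infty$ and may hide dependence on $\delta$ and $N$.

Put $G_T=\max_{t\le T,j}|\ell_{t,j}|$. Since $|\ell_{t,j}|\le4(\|u_t\|_\infty+|\xi_t|)\|u_t\|_\infty$, Gaussian tails give $G_T=O(\log T)$, almost surely and in every $L^p$ with $p<\infty$. Write $\|v\|_t^2=\sum_jv_j^2/D_{t,j}$ and $\Phi_t=\|v_t\|_t^2$. The choice of weights gives
$$\sum_j\frac{v_{t-1,j}\,\ell_{t,j}}{D_{t-1,j}}=0.\tag{12}$$

**Upper bound.** This is the potential argument of Gaillard et al. (2014). By (12) and $[x+y]_+^2\le[x]_+^2+2[x]_+y+y^2$,
$$\Phi_T\le\sum_{t,j}\frac{\ell_{t,j}^2}{D_{t-1,j}}\le N(1+G_T^2)\log(1+TG_T^2).$$
By convexity, the regret against any fixed mixture is at most $\max_jv_{T,j}\le(\Phi_T\max_jD_{T,j})^{1/2}$. This has expectation $o(T)$, so $\limsup_T\mathcal E_T\le\delta(\mu+\omega)$.

For the lower bound, let $s\in\{0,\dots,T\}$ be the last time at which $\min_jD_{s,j}\le\sqrt T$.

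**After time $s$ the weights move slowly.** We use the growth of the regret norm, an analogue of which is known for regret matching (Anagnostides et al., 2025). Whenever $v_{t-1,j}>0$, we have $v_{t,j}-v_{t-1,j}\ge\ell_{t,j}$. So (12) gives
$$\|v_t\|_{t-1}^2\ge\Phi_{t-1}+\|v_t-v_{t-1}\|_{t-1}^2.$$
Once $\Phi_t$ is positive it stays positive, and until then the weights are uniform. From that time on, put
$$\alpha_t=\min\Big\{1,\frac{\|v_t-v_{t-1}\|_{t-1}^2}{\Phi_{t-1}}\Big\},\qquad\beta_t=\sum_j\log\frac{D_{t,j}}{D_{t-1,j}}.$$
Then $\Phi_t\ge e^{-\beta_t}(1+\alpha_t)\Phi_{t-1}$. The $\beta_t$ telescope, so almost surely $\sum_{t\le T}\beta_t=O(\log T)$. The upper bound on $\Phi_T$ now gives $\sum_{t\le T}\alpha_t=O(\log T)$.

For $s+1<t\le T$, the numbers $D_{t-1,j}$ lie within a factor $\Lambda=O(\sqrt T\log^2T)$ of one another. Replacing $v_{t-1}$ by $v_t$ thus changes the unnormalized weights by at most $\sqrt{N\Lambda\alpha_t}$ in relative $\ell_1$ norm, provided $\alpha_t<1$. Replacing $D_{t-1}$ by $D_t$ changes them by at most $\beta_t$ in the same sense. Normalizing costs a factor $2$, so
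$$\|q_{t+1}-q_t\|_1\le2\sqrt{N\Lambda\alpha_t}+2\beta_t.$$
This bound is trivial when $\alpha_t=1$. By Cauchy–Schwarz, the total variation of the weights after time $s$ is $O(T^{3/4}\log^{3/2}T)$ almost surely. It is also at most $2T$, so its expectation is $o(T)$.

**Up to time $s$ the aggregate follows one candidate.** Some index $j^*$ has $\sum_{t\le s}\ell_{t,j^*}^2\le\sqrt T$. Let $\mathcal F_t$ be generated by $\theta_1,\dots,\theta_t$ and $\xi_1,\dots,\xi_{t-1}$. Since $\xi_t$ is independent of $\mathcal F_t$,
$$\mathbb E[\ell_{t,j}^2\mid\mathcal F_t]\ge4(\hat y_t-\hat y_{t,j})^2.$$
The martingale differences $\ell_{t,j}^2-\mathbb E[\ell_{t,j}^2\mid\mathcal F_t]$ have bounded variance. Doob's maximal inequality, summed over $j$, gives
$$\mathbb E\sum_{t\le s}(\hat y_t-\hat y_{t,j^*})^2=O(\sqrt T).$$

**Slow weights cannot beat fixed weights.** Replace $q_t$ by the vertex $j^*$ for $t\le s$. This changes $\mathcal E_T$ by $o(1)$ and leaves a weight sequence of expected total variation $o(T)$.

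Cut time into windows of a fixed length $L\ge n$, and freeze these weights at the start of each window. The weights are bounded and $u_t$ has bounded moments, so this again changes $\mathcal E_T$ by $o(1)$.

By the decay of the covariances, the empirical mean of $u_tu_t^\top$ on a window differs from its expectation by $O(L^{-1/2})$ in $L^1$. This bounds the quadratic form for all weight vectors at once, including random ones. With (11),
$$\liminf_T\mathcal E_T\ge\delta(\mu-\omega)-O(L^{-1/2}).$$
Let $L\to\infty$, divide by $\delta$, and let $\delta\to0$. □

### A.8 General linear filters: proof of Proposition 5

Use the coordinates of Section A.6. Let $n$ be the period, and let $\operatorname{av}_t$ denote the average over one period. For integer $m$ put $\psi_{t,m}=x_t-\sum_{1\le j\le m}H_{t,j}x_{t-j}$. The prediction error is
$$\sum_{j\ge1}H_{t,j}\xi_{t-j}-\delta\sum_{m\ge0}\psi_{t,m}^\top\eta_{t-m-1}.$$
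The excess loss is therefore
$$\mathcal E=\operatorname{av}_t\sum_jH_{t,j}^2+\delta^2\operatorname{av}_t\sum_{m\ge0}\|B\psi_{t,m}\|^2.$$

Let $Z_m=\operatorname{av}_tx_t\psi_{t,m}^\top$, so that $Z_m=I$ for $m\le0$. The coordinates of $x_t$ are orthonormal under $\operatorname{av}_t$, and $x_tx_t^\top$ sums to $nI$ over any period. With $H_{t,j}=0$ for $j\le0$, Bessel's inequality gives
$$\|Z_mB\|^2\le\operatorname{av}_t\|B\psi_{t,m}\|^2,\qquad\|Z_m-Z_{m-n}\|^2\le n\operatorname{av}_t\sum_{j=m-n+1}^mH_{t,j}^2.$$

Let $F$ be the piecewise linear function with $F(m\delta)=n^{-1}\sum_{i=0}^{n-1}Z_{m-i}$. It is a response, and its increments are $(Z_m-Z_{m-n})/n$. Summing the last display over $m$ and using convexity,
$$\delta\int\|F'\|^2\le\operatorname{av}_t\sum_jH_{t,j}^2,\qquad\int\|FB\|^2\le\delta\Big(n\|B\|^2+\operatorname{av}_t\sum_{m\ge0}\|B\psi_{t,m}\|^2\Big).$$
Thus $\mathcal E/\delta\ge R(F;B)-n\delta$ for all $B\in\mathcal B$. The map $H\mapsto F$ is affine and does not depend on $B$, so Section A.4 applies to the $K$ resulting responses. □
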